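\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbf E}
\newcommand{\Tr}{\mathsf T}
\newcommand{\sX}{\mathsf X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\relu}{\mathrm{ReLU}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Optimal Polynomial Approximation of Deep Neural Nets\\ via Operator Lipschitz Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the degree needed to approximate deep neural nets of bounded path norm by polynomials, uniformly in the width and the input dimension $d$. This degree is the exact exponent of $d$ in the number of features that a distribution-free linear method needs to learn such nets. For every non-affine activation with Lipschitz constant one, the degree for $D$ hidden layers and small error $\eps$ has order $\Lambda^{D-1}/\eps$, where $\Lambda$ is the Lipschitz constant of the activation as a function of symmetric \emph{matrices}. For tanh and other common sigmoids $\Lambda=1$, so nets of any depth are agnostically learnable in time $d^{O(1/\eps)}$ on the cube and $d\,2^{O(1/\eps)}$ on the ball. For the ReLU $\Lambda=\infty$, and every additional layer has a cost. The degree then has exact order $\eps^{-1}(\log\log(1/\eps))^{D-1}$ at each fixed depth, and it exceeds $\eps^{-1.02}$ at logarithmic depth. The upper bounds come from realizing a whole net through one symmetric matrix that depends affinely on the input.
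\end{abstract}

\section{Introduction}

Bounds on the weights of a neural net, such as a bound on the path norm, control its sample complexity regardless of its width \citep{bartlett,neyshabur}. The main tool for turning such bounds into algorithms that work under every data distribution is polynomial approximation. If each net in a class is uniformly close to a polynomial of degree $K$, then a linear model with $O(d^K)$ features competes with the whole class, and fitting it is a convex problem \citep{kalai,sss}.

For one hidden layer of ReLUs with bounded weights, the degree for error $\eps$ has order $1/\eps$ \citep{goel}. Deeper nets have usually been handled by replacing each activation with a polynomial, so that the degrees multiply across layers. With $D$ hidden layers this gives degree $O(\eps^{-D})$ for ReLU nets of fixed depth and norm \citep{goel}. It gives $(BD+B\log(1/\eps))^{O(D)}$ for sigmoid nets whose neurons have incoming $\ell_1$ norm at most $B$ \citep{livni}. The recursive kernel of \citet{zhang} covers certain entire sigmoids, with a norm bound that gains an exponential at each layer. \citet{goelklivans} ask how far assumption-free learning of neural nets can be taken, and handle one further monotone output unit when the regression model is well specified. A multivariate Jackson theorem recovers the rate $1/\eps$ for deep nets, but with a factor that grows with the width of the first layer \citep{chandrasekaran}. These results leave open whether depth has any intrinsic cost once the path norm is fixed.

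We show that the answer is decided by one number, the \emph{operator Lipschitz constant} $\Lambda$ of the activation. Each layer after the first multiplies the asymptotic degree by $\Lambda$. Tanh nets of arbitrary depth are therefore approximated at the same rate as shallow ones. The ReLU is not operator Lipschitz \citep{kato}, and the rate $1/\eps$ fails for it already with two hidden layers. We find the correct rate for ReLU nets at every fixed depth, which closes the gap between $\eps^{-1}$ and $\eps^{-D}$. We also show that the exponent of $1/\eps$ exceeds one when the depth may grow.

The nets themselves act on scalars, and matrices enter only through the proofs. For the upper bound we factor the increments of the net in a way that composes across layers with no loss beyond $\Lambda$. Such factorizations, and their composition by tensor products, come from the adversary bound in quantum query complexity \citep{reichardt,lee,belovs}, where they lead to polynomials through \citet{beals}. We obtain the polynomial directly, using a symmetric form of the lurking isometry argument of realization theory \citep{agler}. For the lower bound we extend the symmetrization method of \citet{minsky} by drawing the inputs from spectral measures of matrices. A wide layer then computes a matrix function of a hidden parameter, and the resulting gain in slope compounds from layer to layer.

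Section~\ref{sec:real} constructs the matrix realization. Section~\ref{sec:main} relates the degree to learning and proves the general characterization. Section~\ref{sec:examples} works out sigmoidal and ReLU nets, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Symmetric realizations}\label{sec:real}

The input space is $\sX=[-1,1]^d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

\subsection{Nets and activations}

Fix an activation $\sigma:\R\to\R$, normalized to have Lipschitz constant one. \emph{Nets}, together with their \emph{depth} and \emph{path norm}, are generated by three rules.
\begin{enumerate}
\item A coordinate $x_i$ is a net of depth $0$ and path norm $1$.
\item If the nets $f_i$ have path norms $\beta_i$, then a finite sum $c_0+\sum_i c_if_i$ is a net of path norm $\sum_i|c_i|\beta_i$. Its depth is the largest depth of the $f_i$.
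\item If $g$ is a net, then $\sigma(g)$ is a net with the same path norm and with depth larger by one.
\end{enumerate}
Any feedforward architecture, with or without skip connections, unfolds into this form. The path norm is the sum, over all paths from an input to the output, of the products of the absolute weights. Widths and biases are unrestricted. A net of path norm $\beta$ is $\beta$-Lipschitz for the $\ell_\infty$ norm.

The \emph{operator Lipschitz constant} of $\sigma$ is
\[
\Lambda=\Lambda(\sigma):=\sup_{A\ne B}\frac{\|\sigma(A)-\sigma(B)\|}{\|A-B\|}\in[1,\infty].
\]
The supremum runs over real symmetric matrices of all sizes, and $\sigma$ acts on the eigenvalues; see \citet{ap16} for a survey. If $\sigma'(z)=\Ex\, e^{i\xi z}$ is the characteristic function of a real random variable $\xi$, then Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
\sigma(A)-\sigma(B)=\Ex\int_0^1e^{is\xi A}(A-B)e^{i(1-s)\xi B}\,ds,
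\end{equation}
so $\Lambda=1$. This applies to $\tanh$, whose derivative equals one at the origin and has the positive Fourier transform $\pi\xi/\sinh(\pi\xi/2)$.

\subsection{Factoring increments}

The following fact is a finite form of the classical description of operator Lipschitz functions by Schur multipliers \citep{johnson,ap16}. We include a proof because the exact constant matters.

\begin{lemma}\label{lem:schur}
Suppose $\Lambda<\infty$. For every finite set $E\subset\R$ there are a diagonal sign matrix $J$ and vectors $u_a$ such that
\begin{equation}\label{eq:scalar}
\sigma(a)-\sigma(b)=(a-b)\,u_a^\Tr Ju_b,\qquad |u_a|^2\le\Lambda\qquad(a,b\in E).
\end{equation}
\end{lemma}

\begin{proof}
Consider the antisymmetric matrices with entries $(a-b)(P-N)_{ab}$, where $P,N\succeq0$ and $(P+N)_{aa}\le\Lambda$ for all $a$. They form a compact convex set. It suffices to show that this set contains $(\sigma(a)-\sigma(b))_{ab}$, since we can then concatenate Gram vectors of $P$ and $N$ and take $J=I\oplus(-I)$.

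Otherwise there is a separating antisymmetric matrix $\Gamma$. Put $W_{ab}=(a-b)\Gamma_{ab}$. Semidefinite duality gives
\[
\sum_{a,b}\Gamma_{ab}(\sigma(a)-\sigma(b))>\max_{P,N}\,\langle W,P-N\rangle=\Lambda\min\{\operatorname{tr}Y: Y\text{ diagonal},\ Y\succeq\pm W\}.
\]
Choose a feasible $Y=\operatorname{diag}(\psi_a^2)$ with all $\psi_a>0$ for which the left side still exceeds $\Lambda\operatorname{tr}Y$. Let $A=\operatorname{diag}(a)_{a\in E}$ and $\Omega=Y^{-1/2}\Gamma Y^{-1/2}$. Then the commutators satisfy $\|[A,\Omega]\|\le1$ and $\psi^\Tr[\sigma(A),\Omega]\psi>\Lambda|\psi|^2$. On the other hand, taking $B=e^{-s\Omega}Ae^{s\Omega}$ in the definition of $\Lambda$ and letting $s\to0$ gives $\|[\sigma(A),\Omega]\|\le\Lambda\|[A,\Omega]\|$. This is a contradiction.
\end{proof}

We say that $f:\sX\to\R$ has \emph{cost at most $\beta$} if the following holds for every finite $E\subset\sX$. There are a diagonal matrix $Z(x)$, each of whose diagonal entries is one of the functions $\pm x_i$, and vectors $v_x$ such that
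\begin{equation}\label{eq:factor}
f(x)-f(y)=v_x^\Tr\big(Z(x)-Z(y)\big)v_y,\qquad|v_x|^2\le\beta\qquad(x,y\in E).
\end{equation}
Taking $y=0$ shows that $|f(x)-f(0)|\le\beta$.

Cost follows the three rules that generate nets. A coordinate has cost at most $1$. If the $f_i$ have costs at most $\beta_i$, then $c_0+\sum_ic_if_i$ has cost at most $\sum_i|c_i|\beta_i$, as shown by
\[
v_x=\bigoplus_{i:c_i\ne0}\sqrt{|c_i|}\,v_{i,x},\qquad Z=\bigoplus_{i:c_i\ne0}\operatorname{sgn}(c_i)Z_i.
\]
If $g$ has cost at most $\beta$, then $\sigma(g)$ has cost at most $\Lambda\beta$, as shown by $u_{g(x)}\otimes v_x$ and $J\otimes Z$. Consequently,
\begin{equation}\label{eq:netcost}
\text{a net of depth at most $D$ and path norm $\beta$ has cost at most $\Lambda^D\beta$.}
\end{equation}
This argument uses \eqref{eq:scalar} only at values that the arguments of $\sigma$ take on $\sX$.

\subsection{From factorizations to polynomials}

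The next lemma expresses a function of bounded cost through the solution of a single symmetric linear system. We then approximate once, for the whole net.

\begin{lemma}\label{lem:pencil}
If $f$ has cost at most $\beta$, then for every integer $K\ge0$ there is a polynomial $p$ of degree at most $K$ with $\sup_{\sX}|f-p|\le8\beta/(K+1)$.
\end{lemma}

\begin{proof}
Fix a finite set $E\ni0$ and a factorization \eqref{eq:factor}. Put $q_x=Z(x)v_x$ and $b=v_0$. Then $f(x)-f(y)=q_x^\Tr v_y-v_x^\Tr q_y$. Since $q_0=0$, this implies
\[
f(x)-f(0)=b^\Tr q_x,\qquad q_x^\Tr(b-v_y)=(b-v_x)^\Tr q_y.
\]
Let $\Pi$ be the orthogonal projection onto the span of the $q_x$. By the second identity, $\sum_xc_xq_x=0$ implies $\Pi\sum_xc_x(b-v_x)=0$. Hence $Rq_x:=\Pi(b-v_x)$ defines a linear operator on this span, and the same identity shows that it is symmetric. Extend $R$ by zero on the orthogonal complement, and write $|R|=(R^2)^{1/2}$. Set $P=(I+|R|)^{-1/2}\Pi$ and
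\[
H(x)=\frac12\begin{bmatrix}-Z(x)&P\\P&PRP\end{bmatrix},\qquad
e=\frac12\begin{bmatrix}0\\Pb\end{bmatrix},\qquad
s_x=\begin{bmatrix}v_x\\(I+|R|)^{1/2}q_x\end{bmatrix}.
\]
The matrices $Z(x)$, $P$ and $PRP$ are symmetric contractions, so $H(x)$ is also a symmetric contraction. Direct multiplication gives
\begin{equation}\label{eq:system}
H(x)s_x=e,\qquad f(x)=f(0)+2e^\Tr s_x.
\end{equation}
Moreover $|q_x|\le\sqrt\beta$ and $|Rq_x|\le2\sqrt\beta$, so
\[
|s_x|^2\le|v_x|^2+|q_x|^2+|q_x|\,|Rq_x|\le4\beta.
\]

Let $n\in\{K+1,K+2\}$ be odd, and let $T_n$ be the Chebyshev polynomial of degree $n$. Since $T_n(0)=0$ and $|T_n'(0)|=n$, there is a polynomial $\omega$ of degree at most $K$ with $t-t^2\omega(t)=\pm T_n(t)/n$. Define
\begin{equation}\label{eq:poly}
p(x)=f(0)+2e^\Tr\omega(H(x))\,e.
\end{equation}
This has degree at most $K$, because $H$ is affine in $x$. For $x\in E$, equation \eqref{eq:system} gives
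\[
|f(x)-p(x)|=\frac2n\,\big|s_x^\Tr T_n(H(x))s_x\big|\le\frac{8\beta}{K+1}.
\]
Finally, let $E$ range over the finite sets containing $0$ and a fixed finite set that determines polynomials of degree at most $K$. The polynomials satisfying the bound on $E$ form nonempty compact sets with the finite intersection property. Any point of their intersection satisfies the bound on $\sX$.
\end{proof}

\section{Main result}\label{sec:main}

Let $\cF_d=\cF_d(\sigma,D)$ be the class of nets on $[-1,1]^d$ with depth at most $D$, path norm at most one, and values in $[-1,1]$. The last condition can always be met by subtracting $f(0)$. We are given i.i.d.\ copies of a pair $(X,Y)$ with an arbitrary law on $\sX\times[-1,1]$, and a bounded-at-zero loss $\ell(y,\cdot)$ that is convex and $1$-Lipschitz. An \emph{agnostic learner} must return a predictor $\hat f$, not necessarily a net, with small excess risk
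\[
\Ex\,\ell(Y,\hat f(X))-\inf_{f\in\cF_d}\Ex\,\ell(Y,f(X)).
\]
For $0<\eps\le1$, define the \emph{degree} of the class by
\[
K_\sigma(D,\eps):=\sup_{d\ge1}\ \sup_{f\in\cF_d}\ \min\Big\{\deg p:\ \sup_{\sX}|f-p|\le\eps\Big\}.
\]
By scaling the output, the degree for path norm $\beta\ge1$ is $K_\sigma(D,\eps/\beta)$.

If $K=K_\sigma(D,\eps)$ is finite, take as features the $M=\binom{d+K}{K}$ products of Chebyshev polynomials of total degree at most $K$. Each feature is bounded by one. By orthogonality under the product arcsine law, a polynomial bounded by $2$ on $\sX$ has a coefficient vector of norm at most $2^{K/2+1}$. Averaged stochastic gradient descent, run for $N$ steps on a convex $\rho$-Lipschitz loss, has expected excess risk at most $r\rho/\sqrt N$ against vectors of norm at most $r$ \citep[Chapter~14]{ssbd}. The excess risk against $\cF_d$ is therefore at most
\begin{equation}\label{eq:risk}
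\eps+\sqrt{2^{K+2}M/N}.
\end{equation}
No other fixed set of features improves the exponent $K$, as the following adaptation of the approximate rank arguments of \citet{klivanssherstov} and \citet{sherstov} shows.

\begin{proposition}\label{prop:dim}
Let $k$ be an integer with $1\le k\le K_\sigma(D,\eps)$. Let $\cV$ be a linear space of functions on $[-1,1]^d$ such that, for every $f\in\cF_d$ and every law of $X$, some $g\in\cV$ has $\Ex|g(X)-f(X)|\le\eps$. Then $\dim\cV\ge c\,d^k$ for all large $d$, where $c>0$ does not depend on $d$ or $\cV$.
\end{proposition}

\begin{proof}
Some $f_0\in\cF_m$ has uniform distance greater than $\eps$ from the polynomials of degree less than $k$. Replace each of its inputs by the average of $N$ new inputs, obtaining $f\in\cF_n$ with $n=mN$. Draw the new inputs as independent signs, with mean $x_i$ in block $i$. Taking expectations maps $f$ to a function within $m/\sqrt N$ of $f_0$, and maps each polynomial to a polynomial in $x$ of no larger degree. So for large $N$, the distance of $f$ from degree less than $k$ exceeds $\eps$ already on $\{\pm1\}^n$.

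Use the uniform measure on Boolean cubes. By duality there is $\nu:\{\pm1\}^n\to\R$, orthogonal to all polynomials of degree less than $k$, with $\Ex|\nu|=1$ and $\alpha:=\langle\nu,f\rangle-\eps>0$. Greedy selection gives at least $\binom dk/\binom nk^2$ sets $S\subset\{1,\dots,d\}$ of size $n$ whose pairwise intersections have size less than $k$. Let $f_S$ and $\nu_S$ be the copies of $f$ and $\nu$ on the coordinates in $S$. The $\nu_S$ have disjoint Fourier supports, so they are orthogonal.

Restrict $\cV$ to $\{\pm1\}^d$. By the hypothesis and the minimax theorem, some $g_S\in\cV$ is within $\eps$ of $f_S$ everywhere on this set. Then $|g_S|\le2$ and $\langle\nu_S,g_S\rangle\ge\alpha$. The projection of $\nu_S/\|\nu\|_{L^2}$ onto $\cV$ thus has norm at least $\alpha/(2\|\nu\|_{L^2})$. The squares of these norms sum to at most $\dim\cV$.
\end{proof}

The complexity of linear methods for deep nets therefore reduces to the behavior of $K_\sigma$.

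\begin{theorem}\label{thm:main}
Let $\sigma$ be non-affine, with Lipschitz constant one and operator Lipschitz constant $\Lambda\in[1,\infty]$. There are a universal constant $C$ and a constant $c_\sigma>0$ such that, for every $D\ge1$,
\[
c_\sigma\Lambda^{D-1}\ \le\ \liminf_{\eps\to0}\ \eps K_\sigma(D,\eps)\ \le\ \sup_{0<\eps\le1}\eps K_\sigma(D,\eps)\ \le\ C\Lambda^{D-1},
\]
where $\infty^0=1$. In particular, $\sup_DK_\sigma(D,\eps)=O(1/\eps)$ if and only if $\Lambda=1$.
\end{theorem}

For the ReLU $z\mapsto z_+$, Examples~2 and~3 will establish the following quantitative version.

\begin{theorem}\label{thm:relu}
There are universal constants $c,C>0$ such that, for every $D\ge1$ and all $\eps\le\eps_0(D)$,
\begin{equation}\label{eq:relufixed}
\frac{c^D}{\eps}\Big(\log\log\frac1\eps\Big)^{D-1}\le K_{\relu}(D,\eps)\le\frac{C^D}{\eps}\Big(\log\log\frac1\eps\Big)^{D-1}.
\end{equation}
Moreover, for all sufficiently small $\eps$,
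\begin{equation}\label{eq:reludeep}
K_{\relu}\big(\lceil\log(1/\eps)\rceil,\eps\big)\ge\eps^{-1.02}.
\end{equation}
\end{theorem}

The proof of Theorem~\ref{thm:main} rests on two lemmas. Lemma~\ref{lem:pencil} and \eqref{eq:netcost} already give $K_\sigma(D,\eps)\le8\Lambda^D/\eps$. The first lemma removes one factor of $\Lambda$ by showing that the last layer only needs to be Lipschitz. Its use of more repetitions at coarser scales is borrowed from phase estimation \citep{higgins}.

\begin{lemma}\label{lem:outer}
Let $f$ have cost at most $\beta$, let $\varphi:\R\to\R$ be $1$-Lipschitz, and let $0<h\le\beta$. Then $\varphi(f)$ is uniformly within $7h$ of a polynomial of degree at most $C\beta/h$, where $C$ is universal.
\end{lemma}

\begin{proof}
Put $\theta_k=f(0)-\beta+kh$ for integers $0\le k\le2\beta/h$. The function $\varphi(f)$ is within $h$ of
\begin{equation}\label{eq:stair}
\varphi(\theta_0)+\sum_{k\ge1}\big(\varphi(\theta_k)-\varphi(\theta_{k-1})\big)\mathbf 1\{f\ge\theta_k\}.
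\end{equation}
Fix a threshold $\theta=\theta_k$, so that $|f-\theta|\le2\beta$. Consider the scales $h_j=2^jh$ with $j\ge0$ and $h_j\le2\beta$. The function $g_j=\tanh((f-\theta)/h_j)$ has cost at most $\beta/h_j$. Apply Lemma~\ref{lem:pencil} to $\frac12+\frac{19}{40}g_j$ with error $\frac1{40}$. This gives a polynomial $\pi_j:\sX\to[0,1]$ of degree at most $160\beta/h_j$ that is within $\frac1{20}$ of $(1+g_j)/2$.

Independently at each scale, toss $n_j=50(j+1)$ coins with heads probability $\pi_j(x)$. The scale votes ``above'' if the fraction of heads is at least $0.7$, votes ``below'' if it is at most $0.3$, and abstains otherwise. Let $p_\theta(x)$ be the probability that some scale votes and the coarsest such scale votes ``above''. This is a polynomial in $x$ with values in $[0,1]$ on $\sX$, and its degree is at most $\sum_j160\,n_j\beta/h_j\le C\beta/h$.

If $f(x)\ge\theta$, then $\pi_j(x)\ge0.45$. If $f(x)\ge\theta+h_j$, then $\pi_j(x)\ge0.83$. By Hoeffding's inequality, a vote ``below'' in the first case, or a failure to vote ``above'' in the second, has probability at most $\exp(-2(0.13)^2n_j)\le4^{-j-1}$. The symmetric statements hold when $f(x)<\theta$. The outcome is correct whenever some scale votes correctly and no coarser scale votes incorrectly. Thus
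\[
\big|p_\theta(x)-\mathbf 1\{f(x)\ge\theta\}\big|\le\sum_{i\ge j}4^{-i-1}\le4^{-j}\qquad\text{if }h_j\le|f(x)-\theta|<2h_j.
\]
For a given $x$, at most $2^{j+1}$ thresholds fall in this range, and at most two have $|f(x)-\theta|<h$. Replacing the indicators in \eqref{eq:stair} by the $p_{\theta_k}$ therefore adds an error of at most $h(2+\sum_j2^{j+1}4^{-j})\le6h$.
\end{proof}

The second lemma reduces lower bounds to the construction of steep functions of one variable. A \emph{channel of spread $r$} is a family $(\mu_t)_{t\in\R}$ of finitely supported probability measures on $\R$ with two properties:
\begin{itemize}
\item $|z|\le|t|+r$ on the support of $\mu_t$;
\item for every $k$, the moment $\int z^k\mu_t(dz)$ is a polynomial in $t$ of degree at most $k$.
\end{itemize}
For example, take symmetric matrices $A,V$ with $\|V\|\le1$ and a unit vector $\psi$. The spectral measures defined by
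\begin{equation}\label{eq:spectral}
\int\varphi(z)\,\mu_t(dz)=\psi^\Tr\varphi(A+tV)\psi
\end{equation}
form a channel of spread $\|A\|$. We call it the channel of $(A,V,\psi)$.

We define \emph{profiles} recursively. The function $F(t)=t$ is a profile of depth $0$ and spread $0$. If $F$ is a profile of depth $l$ and spread $r$, and $\mu$ is a channel of spread $r'$, then
\begin{equation}\label{eq:profile}
\widetilde F(t)=c_0+c\int\sigma\big(F(z)/c+b\big)\,\mu_t(dz),\qquad c>0,\quad b,c_0\in\R,
\end{equation}
is a profile of depth $l+1$ and spread $r+r'$. Channels are weakly continuous in $t$ by the Weierstrass theorem, so profiles are continuous.

\begin{lemma}\label{lem:profile}
For non-affine $\sigma$ there are constants $a_\sigma,b_\sigma>0$ with the following property. Suppose a profile $F$ of depth $D-1$ and spread at most $1$ satisfies $F(\tau)-F(0)\ge a_\sigma\eps$ for some $0<\tau\le1/2$. Then $K_\sigma(D,\eps)\ge b_\sigma/\tau$.
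\end{lemma}

\begin{proof}
We first show that nets simulate profiles. Let $F$ have depth $l$ and spread $r$, and let $\rho,\eta>0$. We claim that there are a net $g$ on some $\R^n$, of depth $l$ and path norm one, and random vectors $X^t\in\R^n$ such that
\begin{enumerate}
\item[(i)] $\|X^t\|_\infty\le|t|+r$;
\item[(ii)] $\Ex|g(X^t)-F(t)|\le\eta$ for $|t|\le\rho$;
\item[(iii)] for every polynomial $p$, the map $t\mapsto\Ex\,p(X^t)$ is a polynomial of degree at most $\deg p$.
\end{enumerate}
At depth $0$ take $X^t=t$ and $g(x)=x$. For the step \eqref{eq:profile}, apply the claim to $F$ with parameters $\rho+r'$ and $\eta/2$. Form $N$ independent blocks $X_1,\dots,X_N$, each by drawing $z\sim\mu_t$ and then drawing $X^z$. The new random vector is their concatenation, and the new net is
\[
c_0+\frac cN\sum_{i=1}^N\sigma\big(g(X_i)/c+b\big).
\]
It has path norm one, and (i) is clear. Its mean absolute deviation from $\widetilde F(t)$ is at most $\eta/2+O(N^{-1/2})$, uniformly for $|t|\le\rho$. This gives (ii) for large $N$. The expectation of a monomial is a product over the blocks, and a factor of degree $k$ contributes a polynomial in $t$ of degree at most $k$. This gives (iii).

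Since $\sigma$ is continuous and non-affine, there is $w>0$ for which $\zeta(z)=\sigma(z+w)-\sigma(z)$ is not constant. Note that $|\zeta|\le w$ and that $\zeta$ is $2$-Lipschitz. Fix $z_0<z_1$ with $\Delta:=|\zeta(z_1)-\zeta(z_0)|>0$, and set $a_\sigma=32(z_1-z_0)/\Delta$ and $\lambda=32\eps/\Delta$. By decreasing $\tau$, we may assume that $F(\tau)-F(0)=\lambda(z_1-z_0)$.

Simulate $F$ with $\rho=1$ and $\eta=2\eps$, and define
\[
f(x)=\frac\lambda4\,\zeta\Big(z_0+\frac{g(2x)-F(0)}\lambda\Big),\qquad
\Phi(t)=\frac\lambda4\,\zeta\Big(z_0+\frac{F(t)-F(0)}\lambda\Big).
\]
The net $f$ has depth $D$ and path norm one. For $|t|\le1$, the vector $X^t/2$ lies in the cube, and $|\Ex f(X^t/2)-\Phi(t)|\le\eps$. Suppose $p$ has degree $K$ and is within $\eps$ of $f$ on the cube. Then $q(t)=\Ex\,p(X^t/2)$ has degree at most $K$ and is within $2\eps$ of $\Phi$ on $[-1,1]$. Since $|\Phi(\tau)-\Phi(0)|=8\eps$, we get
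\[
|q(\tau)-q(0)|\ge4\eps,\qquad\sup_{[-1,1]}|q|\le(8w/\Delta+2)\eps.
\]
Bernstein's inequality gives $|q'|\le2K\sup_{[-1,1]}|q|$ on $[0,1/2]$. Hence $K\tau\ge b_\sigma:=(4w/\Delta+1)^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, assume $\Lambda^{D-1}<\infty$. Write $f\in\cF_d$ as an affine function plus $\sum_ic_i\sigma(g_i)$, where $g_i$ has depth at most $D-1$ and path norm $\beta_i>0$, and $\sum_i|c_i|\beta_i\le1$. By \eqref{eq:netcost}, $g_i/\beta_i$ has cost at most $\Lambda^{D-1}$. Apply Lemma~\ref{lem:outer} to it with $\varphi(z)=\sigma(\beta_iz)/\beta_i$ and $h=\eps/7$. Summing the resulting polynomials with coefficients $c_i\beta_i$, and adding the affine part, gives error at most $\eps$ and degree $O(\Lambda^{D-1}/\eps)$.

For the lower bound, fix $0<L<\Lambda$. By the definition of $\Lambda$ there are symmetric $A,V$ with $\|V\|=1$, a unit vector $\psi$, and $s>0$ such that
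\begin{equation}\label{eq:witness}
\psi^\Tr\big(\sigma(A+sV)-\sigma(A)\big)\psi>Ls.
\end{equation}
We show by induction that for every $l$ there are Lipschitz profiles $F$ of depth $l$ and arbitrarily small spread, differentiable at $0$, with $F(0)=0$ and $F'(0)\ge L^l$. The case $l=0$ is clear. Given such an $F$, put $S=F'(0)$. For $\delta>0$, let $\mu$ be the channel of $(\delta A,V,\psi)$, and let
\[
\widetilde F(t)=\delta S\int\sigma\Big(\frac{F(z)}{\delta S}\Big)\mu_t(dz).
\]
For fixed $u$, the measure $\mu_{\delta u}$ is the spectral measure of $A+uV$ dilated by $\delta$. Since $F(\delta z)/(\delta S)\to z$, we have
\[
\frac{\widetilde F(\delta u)}{\delta S}\longrightarrow\psi^\Tr\sigma(A+uV)\psi\qquad\text{as }\delta\to0.
\]
By \eqref{eq:witness}, $\widetilde F(\delta s)-\widetilde F(0)>LS\delta s$ for small $\delta$. A Lipschitz function acts on symmetric matrices as a Lipschitz map for the Frobenius norm, so $\widetilde F$ is Lipschitz by \eqref{eq:spectral}. It therefore has a derivative exceeding $LS$ at some $t_*\in(0,\delta s)$. The function $t\mapsto\widetilde F(t+t_*)-\widetilde F(t_*)$ is the required profile. Its last channel is $(\mu_{t+t_*})_t$, which has spread at most $\delta(\|A\|+s)$.

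Take $l=D-1$. For all small $\eps$, Lemma~\ref{lem:profile} applies with $\tau=2a_\sigma\eps/L^{D-1}$. Thus $\liminf_{\eps\to0}\eps K_\sigma(D,\eps)\ge b_\sigma L^{D-1}/(2a_\sigma)$, and we let $L\uparrow\Lambda$.
\end{proof}

\section{Examples}\label{sec:examples}

We begin with activations for which $\Lambda=1$, and then prove Theorem~\ref{thm:relu}.

\paragraph{Example 1 (sigmoidal nets of any depth)}
Consider the activations
\[
\tanh z,\qquad\frac4{1+e^{-z}},\qquad\arctan z,\qquad\frac{\sqrt\pi}2\operatorname{erf}z,\qquad\frac z{1+|z|},\qquad\sin z.
\]
Each has a characteristic function as its derivative (for the fifth, by P\'olya's criterion), so $\Lambda=1$ by \eqref{eq:duhamel}. Lemma~\ref{lem:pencil} and the case $D=1$ of Theorem~\ref{thm:main} give
\[
\frac{c_\sigma}{2\eps}\le K_\sigma(D,\eps)\le\frac8\eps\qquad\text{for all $D\ge1$ and all $\eps\le\eps_0(\sigma)$}.
\]
By \eqref{eq:risk}, nets with path norm at most $\beta$, where $\beta\ge1$, and with values in $[-1,1]$ are agnostically learnable in time $d^{O(\beta/\eps)}$ for $d\ge2$. The algorithm needs no information about the depth or the architecture.

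For the sine, the order of this exponent is optimal among all statistical query algorithms. With $m=\lfloor1/(\pi\eps)\rfloor$, one sine unit of path norm one computes $2/(\pi m)\ge2\eps$ times any parity of $m$ signs. If the labels are that parity and the loss is $|y-\hat y|$, then excess risk $\eps$ yields, after clipping, correlation $\eps$ with the parity. Weakly learning $M$ orthogonal Boolean functions requires $M^{\Omega(1)}$ queries or tolerance $M^{-\Omega(1)}$ \citep{blum}. Here $M=\binom dm=d^{\Omega(1/\eps)}$ for large $d$.

For Euclidean inputs the running time is linear in $d$. Let $\sX$ be the unit ball, and allow all forms $\langle w,x\rangle$ with $|w|\le1$ in place of the coordinates, both in the first rule for nets and in $Z(x)$. Section~\ref{sec:real} holds without change. Following \citet{sss}, let $\|p\|_*$ be the least Euclidean norm of a coefficient sequence, indexed by words, with
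\[
p(x)=\sum_{k\ge0}\ \sum_{j_1,\dots,j_k}\theta_{j_1\cdots j_k}x_{j_1}\cdots x_{j_k}.
\]
On polynomials of degree at most $K$, this is the Hilbert norm of the kernel $\sum_{k\le K}\langle x,x'\rangle^k$, whose diagonal is at most $K+1$. Multiplication by $\langle w,x\rangle$ sends $\theta$ to $w\otimes\theta$, so it is a contraction. Hence multiplication by $Z(x)$, and then by $H(x)$, is a contraction on vectors of polynomials. The absolute coefficients of $T_n$ sum to at most $3^n$, so the polynomial \eqref{eq:poly} satisfies
\[
\|p-f(0)\|_*\le2|e|^2\,3^{K+2}\le\beta\,3^{K+2}.
\]
This closed condition can be carried through the compactness step of Lemma~\ref{lem:pencil}. With $K=\lceil8\beta/\eps\rceil$, kernel stochastic gradient descent reaches excess risk $2\eps$ using $2^{O(\beta/\eps)}$ samples and time $d\,2^{O(\beta/\eps)}$, at any depth.

\paragraph{Example 2 (ReLU nets of fixed depth)}
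We prove \eqref{eq:relufixed}, starting with the upper bound. Let $f\in\cF_d$. Replace each unit whose argument does not change sign on $\sX$ by that argument or by zero, as appropriate. By homogeneity, we may then give each remaining argument path norm exactly one, so that its values lie in $[-2,2]$. Put $\eta=\eps/D$ and replace each ReLU by
\[
\sigma_\eta(z)=\tfrac12\big(z+\sqrt{z^2+\eta^2}\big),
\]
which is $1$-Lipschitz and within $\eta/2$ of $z_+$. By induction, a subnet of depth $l$ and path norm $\beta$ changes by at most $\beta l\eta/2$. Thus $f$ changes by at most $\eps/2$, and all arguments stay in $[-3,3]$.

Write $z=\eta\sinh\alpha$ on this interval, so that $|\alpha|\le m:=\lceil\operatorname{arsinh}(3/\eta)\rceil$. Then
\[
\frac{\sigma_\eta(z)-\sigma_\eta(z')}{z-z'}=\frac12+\frac12\tanh\frac{\alpha+\alpha'}2.
\]
Extend $\tanh$ from $[-m,m]$ by reflection in the endpoints to a continuous odd function $\sum_kc_ke^{i\pi ks/(2m)}$ of period $4m$. Over one period, both the absolute value and the square of its derivative have integral at most $4$. Hence $c_0=0$, $|c_k|\le1/|k|$, and $\sum_kk^2|c_k|^2\le m$. Splitting at $|k|=m$ and applying the Cauchy--Schwarz inequality to the tail gives $\sum_k|c_k|=O(\log m)$. With $\phi_k(\alpha)=\pi k\alpha/(4m)+\frac12\arg c_k$, we have
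\[
\tanh\frac{\alpha+\alpha'}2=\sum_k|c_k|\big(\cos\phi_k(\alpha)\cos\phi_k(\alpha')-\sin\phi_k(\alpha)\sin\phi_k(\alpha')\big).
\]
On a finite set this is a difference of two Gram matrices whose diagonals sum to $\sum_k|c_k|$. So $\sigma_\eta$ satisfies \eqref{eq:scalar} on $[-3,3]$ with $O(\log m)$ in place of $\Lambda$. The proof of the upper bound in Theorem~\ref{thm:main}, at accuracy $\eps/2$, now gives
\[
K_{\relu}(D,\eps)\le\frac{C^D}\eps\Big(\log\log\frac{16D}\eps\Big)^{D-1}\qquad\text{for all }0<\eps\le1.
\]

For the lower bound we use the classical triangular truncation example for the absolute value \citep[see][]{davies}. The double logarithm reflects the operator modulus of continuity of $|z|$, which was determined by \citet{ap11}. For a new integer $m$, put
\[
A=\operatorname{diag}(2^{-1},\dots,2^{-m},-2^{-1},\dots,-2^{-m}),\qquad
V=\begin{bmatrix}0&W\\W^\Tr&0\end{bmatrix},\qquad\psi=\frac{(1,\dots,1)}{\sqrt{2m}},
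\]
where $W_{ij}=1/(\pi(j-i))$ for $i\ne j$ and $W_{ii}=0$. Hilbert's inequality gives $\|V\|\le1$. Let $g(t)=\psi^\Tr(A+tV)_+\psi$ and $\gamma=2^{-m}$. The circle $|z-1|=1$ has distance at least $\gamma$ from the spectrum of $A$, so
\[
g(t)=\frac1{2\pi i}\oint_{|z-1|=1}z\,\psi^\Tr(z-A-tV)^{-1}\psi\,dz
\]
extends $g$ holomorphically to $|t|\le\gamma/2$, where it is bounded by $4/\gamma$. Taking residues and pairing $(i,j)$ with $(j,i)$ gives
\[
G:=g'(0)=\frac1m\sum_{i,j}W_{ij}\frac{2^{-i}}{2^{-i}+2^{-j}}
=\frac1{\pi m}\sum_{k=1}^{m-1}\frac{m-k}k\cdot\frac{1-2^{-k}}{1+2^{-k}}\ge\frac{\log m-1}{3\pi}.
\]
Cauchy's estimates give
\begin{equation}\label{eq:taylor}
|g(t)-g(0)-Gt|\le32t^2/\gamma^3\qquad\text{for }|t|\le\gamma/4.
\end{equation}

Choose $m=\lfloor2^{-D-2}\log_2(1/\eps)\rfloor$. For small $\eps$ we have $G\ge\frac1{10}\log\log(1/\eps)\ge1$. Define
\[
\kappa=\frac{\gamma^3}{128D},\qquad\tau=\frac{2a_\sigma\eps}{G^{D-1}},\qquad\delta_l=\tau\kappa^{\,1-2^{D-l}}\quad(1\le l\le D).
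\]
Then $\delta_D=\tau$, $\delta_{l+1}\le\kappa\delta_l$, and $\delta_{l+1}^2/\delta_l=\kappa\tau$. Also $\delta_1=O_D(\eps^{5/8})$, so $\delta_1\le1/2$ for small $\eps$. Let $\mu^l$ be the channel of $(\delta_lA,V,\psi)$. Starting from $F_0(t)=t$, define the profiles
\[
F_l(t)=\int(F_{l-1}(z))_+\,\mu^l_t(dz)-G^{l-1}\delta_l\,g(0),\qquad1\le l\le D-1.
\]
Their spreads are at most $\sum_l\delta_l/2\le1$. We claim that
\begin{equation}\label{eq:linear}
|F_l(t)-G^lt|\le\frac{l}{4D}\,G^l\tau\qquad\text{for }|t|\le\delta_{l+1}.
\end{equation}
This is clear for $l=0$. For $l\ge1$ and $|t|\le\delta_{l+1}$, the measure $\mu_t^l$ is supported in $[-\delta_l,\delta_l]$. By induction, replacing $F_{l-1}(z)$ with $G^{l-1}z$ changes the integral by at most $(l-1)G^{l-1}\tau/(4D)$. The new integral equals $G^{l-1}\delta_l\,g(t/\delta_l)$. By \eqref{eq:taylor}, this differs from $G^{l-1}\delta_lg(0)+G^lt$ by at most
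\[
\frac{32G^{l-1}\delta_{l+1}^2}{\gamma^3\delta_l}=\frac{G^{l-1}\tau}{4D},
\]
which proves \eqref{eq:linear}. It follows that $F_{D-1}(\tau)-F_{D-1}(0)\ge G^{D-1}\tau/2=a_\sigma\eps$. Lemma~\ref{lem:profile} gives $K_{\relu}(D,\eps)\ge b_\sigma G^{D-1}/(2a_\sigma\eps)$, completing the proof of \eqref{eq:relufixed}.

Since $G\to\infty$ with $m$, this also recovers $\Lambda(\relu)=\infty$. The constant $\Lambda$ is invariant under the rescaling $\sigma(\lambda z)/\lambda$, and it cannot increase in a pointwise limit. Hence $\Lambda=\infty$ for the normalized softplus, GELU and SiLU as well. By Theorem~\ref{thm:main}, the rate $1/\eps$ fails for these analytic activations at depth two.

\paragraph{Example 3 (ReLU nets of growing depth)}
To prove \eqref{eq:reludeep}, we use a two-point channel that gains a fixed factor in slope and loses a fixed factor in scale. Call a profile $F$ \emph{$(S,w)$-steep}, where $S,w>0$, if $F(t)-St$ is nondecreasing on $[0,w]$. Given such a profile, put
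\[
a=w/12,\qquad u=t+3a,\qquad r=\sqrt{u^2+16a^2},
\]
and let $\mu_t$ place mass $\frac12(1\pm u/r)$ at $6a\pm r$. The $k$th moment of $z-6a$ is $r^k$ for even $k$ and $ur^{k-1}$ for odd $k$. Both are polynomials of degree $k$ in $t$. Since $r\le|t|+5a$, the family $\mu$ is a channel of spread $w$.

For $0\le t\le a$ we have $5a\le r\le4\sqrt2\,a$. The lower atom then lies in $[0,a]$ and the upper atom in $[a,w]$. On this interval,
\[
\widetilde F(t):=\int\big(F(z)-F(a)\big)_+\,\mu_t(dz)=\frac12\Big(1+\frac ur\Big)\big(F(6a+r)-F(a)\big).
\]
Both $1+u/r$ and $F(6a+r)-F(a)-S(5a+r)$ are nonnegative and nondecreasing in $t\in[0,a]$. Hence $\widetilde F-Sg$ is nondecreasing there, where
\[
g(t)=\frac12\Big(1+\frac ur\Big)(5a+r),\qquad
g'(t)=\frac12\Big(1+\frac ur+\frac{80a^3}{r^3}\Big),\qquad
g''(t)=\frac{8a^2(r^2-15au)}{r^5}.
\]
Because $r^2\le32a^2<15au$, the derivative $g'$ is decreasing on $[0,a]$. Its minimum is
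\[
g'(a)=\frac12+\frac{13}{16\sqrt2}>1.07.
\]
Thus $\widetilde F$ is $(1.07S,\,w/12)$-steep.

Start from $F(t)=t$, which is $(1,1/2)$-steep, and repeat this step $l$ times. The resulting profile has spread at most $\frac12\sum_{j\ge0}12^{-j}<1$. It rises by at least $\frac12(1.07/12)^l$ between $0$ and $\tau=\frac12\,12^{-l}$. Take the largest $l$ for which $\frac12(1.07/12)^l\ge a_\sigma\eps$. For small $\eps$ we have $l+1\le\log(1/\eps)$, and Lemma~\ref{lem:profile} gives
\[
K_{\relu}(l+1,\eps)\ge2b_\sigma12^l\ge c\,\eps^{-\log12/\log(12/1.07)}.
\]
Since $\log12/\log(12/1.07)>1.027$, this proves \eqref{eq:reludeep} and completes the proof of Theorem~\ref{thm:relu}.

\section{Conclusion}\label{sec:conclusion}

At a fixed path norm, the effect of depth on polynomial approximation is governed by the operator Lipschitz constant of the activation. By Proposition~\ref{prop:dim}, the same constant governs the number of fixed features needed for distribution-free learning. Depth changes the degree by at most a constant factor for the usual sigmoids. For the ReLU, each layer after the first adds a factor of order $\log\log(1/\eps)$, and logarithmically many layers change the exponent of $1/\eps$.

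The lower bounds have a definite scope. They apply to every feature space chosen independently of the data distribution, but they do not exclude faster algorithms that adapt to the input law. We obtained a matching statistical query bound only for the sine. The hard nets are also very wide and use the geometry of the cube, so the rates for ReLU nets on the Euclidean ball may be smaller.

We have not determined the exponent for ReLU nets of unbounded depth. The value $1.02$ comes from one simple channel. Finding the best tradeoff between slope and scale over all channels, and deciding whether a matching factorization exists, would be a natural next step.

\end{document}
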